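# Repeated SVD Denoises Nearest Neighbors Up to the Planted Clique Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Gaussian noise nearest neighbor search can tolerate when $n$ data points and a query lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. Kannan, Shin and Woodruff showed that noise $\sigma\approx k^{-1/4}$ per coordinate is tolerable if the data matrix is well conditioned. We allow arbitrary data and ask for $K$ approximate nearest neighbors. Scale the $K$-th nearest distance to $1$. Up to logarithmic factors, we prove the following.

1. Recovery is possible for all inputs if and only if $\sigma^{-2}\gtrsim \sqrt k+\sqrt d\,\min\{1,k/\sqrt K\}$.
2. Recovery is possible in polynomial time, with $O(\log n)$ SVDs, if in addition $\sigma^{-2}\gtrsim\sqrt d\,\min\{1,\sqrt n/K\}$. Under the bipartite planted clique hypothesis this additional condition is necessary up to a factor $n^{o(1)}$, already for $k=2$.
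3. If the query is noiseless, the threshold in (1) is attained in polynomial time.

Thus denoising nearest neighbors has a statistical–computational gap, and the gap is caused by the noise in a single point. For $K\le\sqrt n$, the hypothesis implies that no efficient algorithm tolerates polynomially more noise in the worst case than sorting the raw distances does. Exhaustive search can tolerate a factor of up to $(d/k)^{1/4}$ more.

## 1 Introduction

It is common to run PCA on a data set before searching it for nearest neighbors. Abdullah, Andoni, Kannan and Krauthgamer [AAKK14] introduced a semi-random model to explain why this helps. An adversary places the data and the query in a $k$-dimensional subspace of $\mathbb R^d$, and each point then receives independent $N(0,\sigma^2I_d)$ noise. Their algorithms handle arbitrary data. However, they need $\sigma\lesssim d^{-1/4}$, a level at which the noise does not yet change the nearest neighbor.

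Kannan, Shin and Woodruff [KSW26] went beyond this level. For $n\ge d$, they showed that projecting onto an SVD subspace recovers the nearest neighbor up to $\sigma\approx k^{-1/4}$, and that no method goes further. In exchange, the $k$-th singular value of the latent data must be $\Omega(\sigma\sqrt n)$. This assumption excludes directions that are used by only a few points, and such directions may be the ones that distinguish the neighbors of a query.

These results leave two questions open. How much noise can be tolerated on *arbitrary* low-dimensional data? And is the SVD the best tool for removing it?

We answer both for every number $K\le n/4$ of requested neighbors. Define

$$
\Theta_{\rm stat}=\sqrt k+\sqrt d\,\min\Big\{1,\frac{k}{\sqrt K}\Big\},\qquad
\Psi=\sqrt d\,\min\Big\{1,\frac{\sqrt n}{K}\Big\},\qquad
\Theta_{\rm comp}=\Theta_{\rm stat}+\Psi .
$$

The largest tolerable noise is $\Theta_{\rm stat}^{-1/2}$ in general, and $\Theta_{\rm comp}^{-1/2}$ in polynomial time under a planted clique hypothesis. Ignoring logarithms, there are three regimes.

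- For $\sigma\ll d^{-1/4}$, raw distances suffice for every $K$, as in [AAKK14].
- For $d^{-1/4}\ll\sigma\ll k^{-1/4}$, recovery is possible exactly when $K\gtrsim k^2\sigma^4d$. This bound does not depend on $n$. Efficient recovery is possible exactly when also $K\gtrsim\sigma^2\sqrt{nd}$.
- For $\sigma\gg k^{-1/4}$, recovery is impossible for every $K\le n/4$. The case $K=1$ is in [KSW26].

### 1.1 High-level Overview

Let $p_1,\dots,p_n$ and $q$ be the latent points, and let $x_j=p_j-q$. An SVD of $m$ noisy points finds the directions in which these points have total energy above $\sigma^2\sqrt{md}$. We treat the other directions as hidden. Write $h_j$ and $h$ for the hidden parts of $p_j$ and $q$. Up to a term that is the same for all $j$, the squared distance that we can estimate is

$$
\|x_j\|^2-\|h_j\|^2+2\langle h_j,h\rangle .
$$

The two errors behave differently. The term $\|h_j\|^2$ can involve $k$ directions, but it only makes points look closer. It is therefore safe to discard candidates that look far away and to repeat the SVD on the rest. Directions that were rare become common among the survivors, and so become visible. The term $\langle h_j,h\rangle$ can make a true neighbor look far away, but it involves only one direction. It is the source of $\Psi$, and it vanishes if the query is known and moved to the origin.

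There is one further difficulty. When $m<d$, the left singular vectors can be almost orthogonal to the true subspace, even for directions well above $\sigma^2\sqrt{md}$. Projecting onto them shrinks the distances. The routine SCORE of Section 2.2 handles this case with a bilinear estimator built from the right singular vectors.

> **Algorithm 1: $K$ nearest neighbors by repeated SVD**
>
> **Input:** the noisy data and query, and $k,K,\sigma,\varepsilon$.
>
> 1. Set $T\leftarrow\lceil\log_2n\rceil$, $\eta\leftarrow\varepsilon/(20T)$ and $R\leftarrow[n]$.
> 2. Split the input into $6T$ independent noisy copies (Lemma 2.1).
> 3. Repeat $T$ times: run SCORE$(R)$ on six unused copies, and replace $R$ by its $K+\lfloor(|R|-K)/2\rfloor$ members of lowest score.
> 4. Return $R$.

Let $r$ be the $K$-th smallest of the distances $\|x_j\|$. A set of $K$ indices is *$(\varepsilon,\delta)$-correct* if all but at most $\delta K$ of them satisfy $\|x_j\|\le(1+\varepsilon)r$. For $K=1$ this is the usual approximate nearest neighbor problem. Throughout, $n\ge3$, $\ell=\ln n$, and $c,C$ denote positive absolute constants.

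**Theorem 1.1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. There are algorithms that, for every latent configuration, return an $(\varepsilon,\delta)$-correct set with probability at least $1-1/n$:*

- *(a) in polynomial time, if $\sigma^2\Theta_{\rm comp}\le c\,\varepsilon^4\delta r^2/\ell^7$;*
- *(b) with no bound on the running time, if $\sigma^2\Theta_{\rm stat}\le c\,\varepsilon^4\delta r^2/\ell$;*
- *(c) in polynomial time, if $q$ is given exactly and $\sigma^2\Theta_{\rm stat}\le c\,\varepsilon^4\delta r^2/\ell^7$.*

The lower bounds apply to a much weaker goal. Fix $r>0$ and $\alpha\ge1$. An algorithm is *$\alpha$-successful* if, on every configuration whose $K$-th distance is $r$, with probability at least $2/3$ at least half of its $K$ outputs satisfy $\|x_j\|\le\alpha r$.

**Theorem 1.2.** *Let $2\le k\le d$ and $K\le n/4$.*

- *(a) If $\sigma^2\Theta_{\rm stat}\ge C\alpha^2r^2$, no algorithm is $\alpha$-successful, even if it is given $q$.*
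- *(b) Assume the bipartite planted clique hypothesis (Section 3.2), and fix $\gamma>0$. Let the parameters be efficiently computable functions of $n$, with $d\le n^{O(1)}$ and $\sigma^2\Theta_{\rm comp}\ge n^\gamma\alpha^2r^2$. Then no polynomial-time algorithm is $\alpha$-successful for all large $n$. If $d=\Theta(n)$, or if $K^2\le d\le n$, the ordinary planted clique hypothesis suffices.*

**Remark 1.3 (The three terms).** The term $\sqrt k$ is the cost of the noise inside the subspace. The term $k\sqrt{d/K}$ is the cost of learning $k$ directions from the $O(K)$ points that compete for the output. The term $\sqrt{nd}/K$ is the cost of *efficiently* finding one direction that only $K$ of the $n$ points use. Raw distances cap the last two costs at $\sqrt d$.

**Organization:** Section 2 proves Theorem 1.1 and compares it with earlier work. Section 3 proves Theorem 1.2. The supporting lemmas are proved in Appendix A.

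## 2 Algorithmic Results

### 2.1 The Model and Problem

The points $p_1,\dots,p_n,q$ are arbitrary points of an unknown $k$-dimensional subspace $V\subseteq\mathbb R^d$. They need not span $V$. Let $B$ be the $d\times n$ matrix with columns $p_j$, and let $B_R$ be its restriction to the columns in $R$. We observe $A=B+\sigma G$ and $\tilde q=q+\sigma g$, where $G$ and $g$ have independent standard Gaussian entries. Algorithms know $\sigma$ and $k$, but not $r$. They may use real arithmetic, exact SVDs and Gaussian samples.

We write $P_U$ for the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c'}$, where $c'$ can be made any desired constant by adjusting the other constants.

We obtain independence by Gaussian cloning [BBH18].

**Lemma 2.1.** *From $y\sim N(x,\sigma^2I)$ one can generate $L$ independent samples of $N(x,L\sigma^2I)$ without knowing $x$.*

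*Proof.* Draw independent $z_1,\dots,z_L\sim N(0,L\sigma^2I)$, let $\bar z$ be their mean, and output the vectors $y+z_i-\bar z$. They are jointly Gaussian with mean $x$ and cross-covariances $L\sigma^2\mathbf 1_{i=i'}I$. ∎

After cloning we rescale so that **each copy has noise variance $1$**. We denote the copies by $(A^{(i)},\tilde q^{(i)})$, and we put $y_j^{(i)}=A^{(i)}_{\cdot,j}-\tilde q^{(i)}\sim N(x_j,2I)$.

### 2.2 Analysis

Fix $\eta\in(0,1/20]$. For a sufficiently large constant $C_0$, set

$$
\lambda_m=\frac{C_0\,\ell\sqrt{md}}{\eta^2},\qquad \beta_m=C\Big(\frac{\ell\sqrt k}{\eta}+\sqrt{\frac{kd}{m}}\Big).
$$

Given $R\subseteq[n]$ of size $m\ge k$, the routine **SCORE$(R)$** computes a score $\hat d_j$ for every $j\in[n]$.

- If $m\ge d$, let $U$ be spanned by the top $k$ left singular vectors of $A_R^{(1)}$. Set $\hat d_j=\|P_Uy_j^{(2)}\|^2-2k$.
- If $m<d$, let $W\in\mathbb R^{m\times k}$ hold the top $k$ right singular vectors of $A_R^{(1)}$. Let $Z_i=A_R^{(i)}W$ for $i=2,3,4$, and set

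$$
\hat d_j=\big(y_j^{(5)}\big)^{\!\top}Z_3\,\big(Z_2^\top Z_2+(\lambda_m-d)I\big)^{-1}Z_4^\top y_j^{(6)}. \tag{1}
$$

In the next lemma, the matrix $H$ describes the hidden directions.

**Lemma 2.2.** *Fix $R$. With high probability there is a matrix $0\preceq H\preceq I$ such that*

$$
\big|\hat d_j-x_j^\top(I-H)x_j\big|\le\eta\|x_j\|^2+\beta_m\quad\text{for all }j\in[n], \tag{2}
$$

$$
\|H^{1/2}B_R\|^2\le\lambda_m,\qquad\text{and hence}\qquad\|H^{1/2}B_R\|_F^2\le k\lambda_m. \tag{3}
$$

*Proof.* We use Lemmas 2.4–2.6 below. If $m\ge d$, take $H=P_U^\perp$. Lemma 2.4 gives (3), and Lemma 2.5 gives (2) after conditioning on $U$.

If $m<d$, condition on $W$. Put $Z=B_RW$ and $H=\lambda_m(ZZ^\top+\lambda_mI)^{-1}$. Lemma 2.4 applied to $B_R^\top$ gives $\|B_R(I-WW^\top)\|^2\le\lambda_m$. Hence $B_RB_R^\top\preceq ZZ^\top+\lambda_mI$, which implies (3). The matrices $Z_i-Z$ are independent and standard Gaussian, so Lemma 2.6 gives (2). ∎

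The supporting estimates are as follows. None of them assumes a spectral gap.

**Lemma 2.3.** *Let $X\in\mathbb R^{a\times b}$ be fixed, and let $Y=X+G$ with $G$ standard Gaussian. Let $\zeta\in(0,1]$ and $t\ge0$. With probability at least $1-3e^{-t}$, every $u\in\mathbb R^a$ satisfies*

$$
\Big|\|Y^\top u\|^2-b\|u\|^2-\|X^\top u\|^2\Big|\le\zeta\|X^\top u\|^2+C\Big(\sqrt{b(a+t)}+\frac{a+t}{\zeta}\Big)\|u\|^2 .
$$

**Lemma 2.4.** *In the same setting, suppose $\operatorname{rank}X\le k\le a\le b$. Let $U$ be spanned by the top $k$ left singular vectors of $Y$. Then w.h.p. $\|P_U^\perp X\|^2\le C\ell\sqrt{ab}$.*

**Lemma 2.5.** *Let $U$ be a fixed subspace of dimension $i\ge1$, and let $y\sim N(x,2I)$. Then w.h.p.*

$$
\big|\|P_Uy\|^2-2i-\|P_Ux\|^2\big|\le\eta\|x\|^2+C\ell\sqrt i/\eta .
$$

**Lemma 2.6.** *Let $k\le m<d$ and fix $Z\in\mathbb R^{d\times k}$. Let $Z_2,Z_3,Z_4$ be obtained from $Z$ by adding standard Gaussian matrices, independent of each other and of $y_j^{(5)},y_j^{(6)}$. Then w.h.p. the scores (1) satisfy (2) with $H=\lambda_m(ZZ^\top+\lambda_mI)^{-1}$.*

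We next describe what happens when the lowest scores are kept. Put $h_j=H^{1/2}p_j$, $h=H^{1/2}q$ and $u=h/\|h\|$, with $u=0$ if $h=0$. For $R\subseteq[n]$ define two exceptional sets:

$$
E_1=\{j\in R:|\langle h_j,u\rangle|>\eta r\},\qquad E_2=\{j\in R:\|h_j\|^2>\eta r^2\}.
$$

Both are contained in $\{j:\|h_j\|>\eta r\}$.

**Lemma 2.7.** *Suppose (2) holds with $0\preceq H\preceq I$ and with additive error at most $\eta r^2$. Let $\rho\in[r^2,2r^2]$ and $\Gamma=\{j\in R:\|x_j\|^2\le\rho\}$. Let $S$ consist of the $|S|$ members of $R$ of lowest score. Then at least*

$$
\min\{\,|\Gamma|-|E_1|,\ |S|-|E_1\cup E_2|\,\}
$$

*members of $S$ satisfy $\|x_j\|^2\le\rho+16\eta r^2$.*

*Proof.* If $\Gamma\setminus E_1\subseteq S$, we are done. Otherwise pick $i\in\Gamma\setminus E_1$ outside $S$. Then

$$
\|h\|=\langle h-h_i,u\rangle+\langle h_i,u\rangle\le\|x_i\|+\eta r\le2r,
$$

so $|2\langle h_j,h\rangle|\le4\eta r^2$ for all $j\in R\setminus E_1$. We also have the identity

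$$
x_j^\top(I-H)x_j+\|h\|^2=\|x_j\|^2-\|h_j\|^2+2\langle h_j,h\rangle .
$$

By (2), every $j\in S\setminus(E_1\cup E_2)$ therefore satisfies

$$
(1-\eta)\|x_j\|^2-6\eta r^2\le\hat d_j+\|h\|^2\le\hat d_i+\|h\|^2\le\rho+7\eta r^2 .
$$

This first gives $\|x_j\|^2\le3r^2$, and then $\|x_j\|^2\le\rho+16\eta r^2$. ∎

This already covers the two standard methods. The conditions below are in the original units.

**Corollary 2.8.** *Each of the following returns an $(\varepsilon,\delta)$-correct set w.h.p.*

- *(i) Keeping the $K$ smallest raw distances, if $\sigma^2\sqrt d\le c\,\varepsilon^2r^2/\ell$.*
- *(ii) Keeping the $K$ lowest scores of SCORE$([n])$, if $n\ge d$ and $\sigma^2(\sqrt k+k\sqrt{nd}/K)\le c\,\varepsilon^4\delta r^2/\ell$.*

*Proof.* Apply Lemma 2.7 with $\eta=\varepsilon/20$, $R=[n]$ and $\rho=r^2$. For (i), Lemma 2.5 with $U=\mathbb R^d$ gives $H=0$, so both exceptional sets are empty. For (ii), inequality (3) shows that at most $k\lambda_n/(\eta r)^2\le\delta K$ indices have $\|h_j\|>\eta r$. ∎

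With unlimited time, one can make the hidden parts small for all but a prescribed number of points, however large $n$ is.

**Lemma 2.9.** *Let $2k\le m\le n/2$. From seven copies, exhaustive search computes scores for which w.h.p. the following holds. There is $0\preceq H\preceq I$ satisfying (2) such that all but $2m$ indices $j\in[n]$ have*

$$
\|H^{1/2}p_j\|^2\le C\ell\,\big(\sqrt k+k\sqrt{d/m}\big)/\eta^2 .
$$

**Proof of Theorem 1.1.** *(a)* If $K\le k^2$ or $K\le\sqrt n$, then $\Theta_{\rm comp}\ge\sqrt d$ and we use Corollary 2.8(i). Otherwise

$$
\Theta_{\rm comp}=\sqrt k+k\sqrt{d/K}+\sqrt{nd}/K,
$$

and we run Algorithm 1. It returns exactly $K$ indices because $n-K<2^T$.

Rescaling divides $r^2$ by $6T\sigma^2$. In the new units the hypothesis gives $r^2\ge C\ell T\,\Theta_{\rm comp}/(\eta^4\delta)$, with $C$ as large as we wish. Put $f=\delta K/T$. For all $K\le m\le n$ it follows that

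$$
\beta_m\le\eta r^2,\qquad\frac{k\lambda_m}{\eta r^2}\le\frac{\delta m}{4T},\qquad\frac{\lambda_m}{\eta^2r^2}\le\frac f2 . \tag{4}
$$

Only the last inequality uses the term $\sqrt{nd}/K$.

We show by induction that after $t$ rounds, at least $K-tf$ members of $R$ satisfy $\|x_j\|^2\le(1+16\eta t)r^2$. This holds for $t=0$. Suppose round $t$ starts with $|R|=m=K+e$. The set $R$ is independent of the six copies used in this round, so Lemma 2.2 applies. By (3) and (4),

$$
|E_1|\le\frac f2,\qquad|E_2|\le\frac f4+\frac{\delta e}{4T}\le\frac f2+\Big\lfloor\frac e2\Big\rfloor .
$$

The last step uses $e/4\le\lfloor e/2\rfloor$ when $e\ge2$, and $e\le K$ when $e\le1$. The round keeps $K+\lfloor e/2\rfloor$ indices. By Lemma 2.7, at least

$$
\min\{K-(t-1)f-f/2,\ K-f\}\ge K-tf
$$

of them satisfy the new bound. This completes the induction. Since $Tf=\delta K$ and $16\eta T\le\varepsilon$, the output is $(\varepsilon,\delta)$-correct.

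*(b)* Let $m=\lfloor\delta K/2\rfloor$. If $K\le k^2$ or $m<2k$, then $\Theta_{\rm stat}\ge\sqrt{\delta d}/2$ and we use Corollary 2.8(i). Otherwise $m\ge\delta K/4$, and we apply Lemma 2.9 with $\eta=\varepsilon/20$. By the hypothesis, $\beta_m\le\eta r^2$, and all but $2m\le\delta K$ indices have $\|h_j\|\le\eta r$. Return the $K$ indices of lowest score, and apply Lemma 2.7 with $R=[n]$ and $\rho=r^2$.

*(c)* Subtract $q$ from all the data. The latent points stay in $V$, and the latent query becomes $0$, so we can simulate its noisy version. If $K\le k^2$, use Corollary 2.8(i). Otherwise run Algorithm 1. Now $h=0$ and $E_1=\emptyset$ in every round, so the proof of (a) does not need the last inequality of (4). ∎

### 2.3 Discussion

**Comparison to [KSW26] and [AAKK14].** Theorem 1.1 allows arbitrary data, as [AAKK14] does, together with the noise levels of [KSW26]. For $k\ll d$, and up to logarithms, the level $k^{-1/4}$ is reached on all data once $K\gtrsim kd$. It is reached efficiently once $K\gtrsim kd+\sqrt{nd/k}$.

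The well-conditioned case is also covered by Lemma 2.2. If the $k$-th singular value satisfies $s_k(B)^2\ge\lambda_n/\eta$, then (3) gives $x^\top Hx\le\eta\|x\|^2$ on $V$, and one call to SCORE estimates every distance. Overestimating $k$ only increases the thresholds, whereas it makes the bound of [KSW26] vacuous.

**Is one SVD enough?** For $n\ge d$, the better of the two methods in Corollary 2.8 is within a factor $k$ of $\Theta_{\rm comp}$. Under the hypothesis of Theorem 1.2(b), this simple choice is therefore optimal among efficient algorithms, up to $n^{o(1)}$, whenever $k=n^{o(1)}$. Repeating the SVD removes the factor $k$.

**Other related work.** Uniform bounds for PCA denoising under a singular value assumption appear in [TWW23]. Distance denoising with independent noise on each *distance* is studied in [HJM26].

The closest statistical–computational gap that we know of concerns clustering a balanced mixture of $k$ Gaussians [EGV24]; see also [CV26]. There, low-degree evidence for $d\ge n$ places a computational barrier at squared separation $\sigma^2\min\{k\sqrt{d/n},\sqrt d\}$, and the gap requires many clusters. For arbitrary points, the analogous term $k\sqrt{d/K}$ is information-theoretic. Our gap comes from a different term and is present for $k=2$.

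**Sources of the tools.** Iterated PCA appears in [AAKK14], where it removes points that lie close to the current subspace. That test relies on norms in $\mathbb R^d$, which are unreliable above $d^{-1/4}$. We instead remove points that are far from the query, on a schedule like sequential halving [KKS13]. The scale $\sqrt{md}$ is familiar from [CZ18]. The form of $H$ in Lemma 2.6 is that of ridge leverage scores [AM15], and Lemma 2.5 is essentially in [KSW26]. Lemma 2.9 uses the exchange argument for D-optimal designs [MSTX19].

**Limitations.** Cloning requires $\sigma$ to be known and the noise to be Gaussian. We have not optimized the powers of $\ell$, $\varepsilon$ and $\delta$. Like the algorithm of [KSW26], and unlike the data structures of [AAKK14], our algorithms read the whole data set for each query.

## 3 Lower Bounds

Both constructions use the last coordinate to set the $K$-th distance to exactly $r$. This is why we assume $k\ge2$.

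### 3.1 Dependence on $k$, $d$ and $K$

We need many long vectors in a common low-dimensional subspace. Any three of them should look like zero under noise, even given noisy versions of all the others.

**Lemma 3.1.** *There are exchangeable random vectors $z_1,\dots,z_{3K}\in\mathbb R^{d-1}$ with the following properties. They always span at most $k-1$ dimensions and satisfy $\|z_i\|^2\ge c\,\Theta_{\rm stat}$. If $Y_i=z_i+g_i$ with independent standard Gaussian $g_i$, then replacing any three fixed $Y_i$ by fresh standard Gaussians changes the law of $(Y_1,\dots,Y_{3K})$ by at most $1/20$ in total variation.*

**Proof of Theorem 1.2(a).** Scale so that $\sigma=1$, and let $q=0$. Divide the first $4K$ indices into $K$ blocks of four. In each block choose one *near* index, uniformly and independently, and place it at $r\mathbf e_d$. Place the other $3K$ indices at the points $r\mathbf e_d+z_i$, in order. Place all remaining points at $2\alpha r\mathbf e_d$. This configuration spans at most $k$ dimensions, and its $K$-th distance is $r$. If $C$ is large enough, only the near indices are within distance $\alpha r$.

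Let $S$ be the output of an algorithm. For a block $J$, put

$$
X_J=\mathbf 1\{\text{the near index of }J\text{ is in }S\}-|S\cap J|/4\ \in[-3/4,\,3/4].
$$

If the three vectors $z_i$ of $J$ are replaced by zero, the near index of $J$ becomes independent of the input, and $X_J$ has mean zero. By Lemma 3.1, $\mathbb EX_J\le\frac32\cdot\frac1{20}$ in the true model. Summing over the blocks, the expected number of near indices in $S$ is at most $K/4+3K/40<K/3$. An $\alpha$-successful algorithm would make this expectation at least $K/3$. ∎

### 3.2 Dependence on $n$ for efficient algorithms

We use the following form of the bipartite planted clique conjecture of [BB20, Conjecture 2.3].

**Hypothesis.** *Let $D$ and $N$ be polynomially related, and let $w=o(\sqrt D)$ and $s=o(\sqrt N)$. Consider a uniformly random matrix in $\{0,1\}^{D\times N}$, and the same matrix with a uniformly random $w\times s$ submatrix set to all ones. No randomized polynomial-time test distinguishes the two with advantage bounded away from zero.*

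The ordinary planted clique hypothesis is the same statement for a clique of size $o(\sqrt N)$ planted in $G(N,1/2)$.

Our reduction follows the line of work on sparse PCA and submatrix detection [BR13, MW15, BBH18]. Step 1 is a standard rejection kernel, and Step 2 is a one-sided form of the reflection cloning of [BBH18].

**Proof of Theorem 1.2(b).** Constants in this proof may depend on the exponent in $d\le n^{O(1)}$. If $\Theta_{\rm comp}\le n^{\gamma/2}\Theta_{\rm stat}$ for infinitely many $n$, part (a) applies. Otherwise, for all large $n$,

$$
\Psi\ge\tfrac12\Theta_{\rm comp}\ge\tfrac12n^{\gamma/2}\max\{1,\sqrt{d/K}\},\qquad\sigma^2\Psi\ge\tfrac12n^\gamma\alpha^2r^2 . \tag{5}
$$

In particular, $d\ge n^\gamma/4$ and $K\le4n^{1-\gamma}$.

Let $D=d-1$, and let $N$ be the largest power of two that is at most $n$. Let $w=\lfloor\sqrt D/\ell\rfloor$ and $s=\lfloor\sqrt N/\ell\rfloor$. Let $t\ge1$ be the least power of two with $ts\ge4K$. Then $ts\le\max\{s,8K\}=o(N)$. We turn an $\alpha$-successful polynomial-time algorithm into a test.

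*Step 1: make the entries Gaussian.* Let $\mu=c/\sqrt\ell$. The entrywise map of Section A.2.2 produces a matrix that is within $o(1)$ in total variation of $G$ in the null case, and of $\mu\mathbf 1_{\mathcal W}\mathbf 1_{\mathcal S}^\top+G$ in the planted case. Here $\mathcal W$ and $\mathcal S$ are the planted rows and columns, and $G$ is standard Gaussian.

*Step 2: spread the signal.* Group the columns into blocks of $t$. Multiply each block on the right by $t^{-1/2}$ times the $t\times t$ Sylvester–Hadamard matrix. This preserves the law of $G$. In the planted case, column $j$ now has mean $c_jv$, where $c_j$ is an integer and $v=\mu\mathbf 1_{\mathcal W}/\sqrt t$. We have

$$
\|v\|^2=\mu^2w/t\ge c\,\Psi/\ell^3 . \tag{6}
$$

A given planted column shares its block with another with probability $O(st/N)=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $s/2$ planted columns are alone in their blocks. Every row of the Hadamard matrix has at least $t/2$ entries equal to $1$. So at least $st/4\ge K$ indices have $c_j=1$.

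*Step 3: try every query.* Use Lemma 2.1 to make three copies $Y^{(1)},Y^{(2)},Y^{(3)}$, each of noise variance $3$. For each $i\in[N]$, build the following instance.

- The data are the columns of $\sigma Y^{(1)}/\sqrt3$, each extended by a last coordinate drawn from $N(r,\sigma^2)$. Add $n-N$ samples of $N(2\alpha r\mathbf e_d,\sigma^2I)$.
- The query is column $i$ of $\sigma Y^{(2)}/\sqrt3$, extended by a last coordinate drawn from $N(0,\sigma^2)$.

Run the algorithm on this instance, and let $J_i$ be the part of its output that lies in $[N]$.

*Step 4: verify.* Declare "planted" if some $i$ satisfies

$$
\tfrac13\big\|Y^{(3)}_{J_i}\big\|_F^2-D|J_i|\ge C\sqrt{KD\ell}. \tag{7}
$$

The sets $J_i$ are independent of the noise in $Y^{(3)}$. In the null case, the left side of (7) is thus a centered chi-square variable with at most $KD$ degrees of freedom. A union bound over $i$ shows that the test declares "planted" with probability $o(1)$.

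In the planted case, fix $i$ with $c_i=1$. Its instance is a valid input whose latent points lie in $\operatorname{span}(v,\mathbf e_d)$. The points with $c_j=1$ are at distance exactly $r$ from the query, and there are at least $K$ of them. All other points are at distance at least $\min\{\sigma\|v\|/\sqrt3,\,2\alpha r\}$, which exceeds $\alpha r$ by (5) and (6).

Hence, with probability at least $2/3$, the set $J_i$ contains at least $K/2$ indices with $c_j=1$. The chi-square variable in (7) then has noncentrality

$$
\Lambda\ge K\|v\|^2/6\ge c\,n^{\gamma/2}\sqrt{Kd}/\ell^3
$$

and variance at most $2KD+4\Lambda$. By Chebyshev's inequality, (7) holds with probability $1-o(1)$. The test has advantage at least $2/3-o(1)$, which contradicts the hypothesis. Section A.2.2 treats the two cases in which ordinary planted clique suffices. ∎

## A Supplementary Material

### A.1 Postponed Proofs

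We use Gaussian and chi-square tail bounds, and the following standard facts [Ver10]. Let $G$ be a standard Gaussian $a\times b$ matrix.

- $\mathbb E\|G\|\le\sqrt a+\sqrt b$, and $\mathbb E\,s_{\min}(G)\ge\sqrt b-\sqrt a$ if $a\le b$.
- A $1$-Lipschitz function of $G$ exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$.
- $\|GG^\top-bI\|\le C(\sqrt{b(a+t)}+a+t)$ with probability at least $1-2e^{-t}$.
- A uniform $a\times b$ sign matrix with $a\le b$ has squared norm at most $C_1b$ with probability at least $1/2$, where $C_1\ge1$ is an absolute constant.

#### A.1.1 Proof of Lemma 2.3

Let $Q$ be the projection onto the row space of $X$, which has rank at most $a$. The quantity inside the absolute value equals

$$
2\langle X^\top u,QG^\top u\rangle+u^\top(GG^\top-bI)u .
$$

The first term is at most $\zeta\|X^\top u\|^2+\|GQ\|^2\|u\|^2/\zeta$ in absolute value, and $\|GQ\|\le2\sqrt a+\sqrt{2t}$ with probability at least $1-e^{-t}$. The third fact above bounds the second term. ∎

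#### A.1.2 Proof of Lemma 2.4

The case $k=a$ is trivial. Otherwise apply Lemma 2.3 with $\zeta=1/2$ and $t=C\ell$. With $\tau=C\ell\sqrt{ab}$, it gives

$$
\tfrac12XX^\top-\tau I\preceq YY^\top-bI\preceq\tfrac32XX^\top+\tau I .
$$

By the upper bound, the $(k+1)$-th eigenvalue of $YY^\top-bI$ is at most $\tau$. For a unit vector $u\perp U$, the lower bound then gives $\frac12\|X^\top u\|^2-\tau\le\tau$. ∎

#### A.1.3 Proof of Lemma 2.5

Write $y=x+\sqrt2g$. The error equals $2\sqrt2\langle P_Ux,g\rangle+2(\|P_Ug\|^2-i)$. With high probability its absolute value is at most $C\|x\|\sqrt\ell+C(\sqrt{i\ell}+\ell)$. Finally, $C\|x\|\sqrt\ell\le\eta\|x\|^2+C^2\ell/\eta$. ∎

#### A.1.4 Proof of Lemma 2.6

Write $\lambda=\lambda_m$, $M=Z^\top Z+\lambda I$ and $\hat M=Z_2^\top Z_2+(\lambda-d)I$. Apply Lemma 2.3 to $Z^\top$ with $\zeta=\eta/8$ and $t=C\ell$. Its additive error is at most $C\ell\sqrt{md}/\eta\le\eta\lambda/8$ when $C_0$ is large. Thus $(1-\eta/8)M\preceq\hat M\preceq(1+\eta/8)M$, and $\Phi=M^{1/2}\hat M^{-1}M^{1/2}$ satisfies $\|\Phi-I\|\le\eta/4$.

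Fix $j$, and write $x=x_j$ and $y=y_j^{(5)}=x+\sqrt2g$. Put $b=M^{-1/2}Z^\top x$. Since $ZM^{-1}Z^\top=I-H$, we have $\|b\|^2=x^\top(I-H)x\le\|x\|^2$. Moreover $M^{-1/2}Z_3^\top y=b+\xi$, where

$$
\xi=\sqrt2\,M^{-1/2}Z^\top g+\|y\|\,M^{-1/2}g',\qquad g'=(Z_3-Z)^\top y/\|y\|\sim N(0,I_k).
$$

Here $\|M^{-1/2}Z^\top\|\le1$ and $\|M^{-1/2}\|^2\le1/\lambda$. Also $\|y\|^2\le C(\|x\|^2+d+\ell)$ w.h.p. Set $\nu=1+(\|x\|^2+d)/\lambda$. Then for any fixed vector $v$, w.h.p.

$$
|\langle v,\xi\rangle|\le C\|v\|\sqrt{\nu\ell},\qquad\|\xi\|\le C\sqrt{\nu k\ell}.
$$

Define $\xi'$ in the same way from $Z_4$ and $y_j^{(6)}$. Then $\hat d_j=(b+\xi)^\top\Phi(b+\xi')$, and $\Phi,\xi,\xi'$ are independent. Hence w.h.p.

$$
\big|\hat d_j-\|b\|^2\big|\le\frac\eta4\|b\|^2+C\|b\|\sqrt{\nu\ell}+C\nu\ell\sqrt k\le\frac\eta2\|x\|^2+\frac{C'\nu\ell\sqrt k}{\eta},
$$

where $C'$ does not depend on $C_0$. The last term equals

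$$
\frac{C'\ell\sqrt k}{\eta}+(\|x\|^2+d)\,\frac{C'\eta\sqrt k}{C_0\sqrt{md}}\ \le\ \frac\eta2\|x\|^2+\beta_m .
$$

A union bound over $j$ completes the proof. ∎

#### A.1.5 Proof of Lemma 2.9

Let $A=B+G$ be the first copy.

*Case $m\ge d$.* Put $\Delta=C\ell(k\sqrt{md}+m\sqrt k)$. For $J\subseteq[n]$ of size $m$, let $Q_J$ be the projection onto the row space of $B_J$. We claim that w.h.p., for all such $J$ and all orthogonal projections $P$ of rank at most $k$,

$$
\big|\|PG_J\|_F^2-m\operatorname{rank}P\big|\le\Delta,\qquad\|G_JQ_J\|_F^2\le\Delta . \tag{8}
$$

Indeed, the maximum and the minimum of $\|PG_J\|_F$ over projections of rank $i$ are $1$-Lipschitz in $G_J$. Their means lie between $\sqrt i(\sqrt m-\sqrt d)$ and $\sqrt i(\sqrt m+\sqrt d)$. A union bound over the at most $kn^m$ pairs $(i,J)$ gives

$$
\big|\|PG_J\|_F-\sqrt{im}\big|\le\sqrt{kd}+C\sqrt{m\ell}.
$$

Squaring gives the first bound in (8). For the second, $\|G_JQ_J\|_F^2$ is chi-square with at most $kd$ degrees of freedom, so it is at most $C(kd+m\ell)$ for all $J$.

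Search for a $k$-dimensional subspace $U$ such that

$$
\|PA_J\|_F^2\le m\operatorname{rank}P+\Delta
$$

for all $J$ of size $m$ and all projections $P$ of rank at most $k$ whose range is orthogonal to $U$. By (8), $V$ is such a subspace.

For any such $U$, let $P$ be the projection onto $P_U^\perp V$. Then $PB_J=P_U^\perp B_J$. Write $z=\|PB_J\|_F$. We have $|\langle PB_J,PG_J\rangle|=|\langle PB_J,G_JQ_J\rangle|\le z\sqrt\Delta$. Expanding $\|PA_J\|_F^2$ gives $z^2-2z\sqrt\Delta-\Delta\le\Delta$, so $z^2\le9\Delta$.

This holds for every $J$. So fewer than $m$ indices have $\|P_U^\perp p_j\|^2>9\Delta/m$. Take $H=P_U^\perp$, and compute the scores from a second copy using Lemma 2.5.

*Case $m<d$.* Put $\tau=C\ell\sqrt{md}$. Apply Lemma 2.3 with $\zeta=1/2$ and $t=Cm\ell$ to $B_J^\top$, for every $J$ of size $2m$. With high probability, $X=B$ then satisfies

$$
\tfrac12\|Xw\|^2-\tau\|w\|^2\le\|Aw\|^2-d\|w\|^2\le\tfrac32\|Xw\|^2+\tau\|w\|^2
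$$

for all $2m$-sparse $w\in\mathbb R^n$. Search for any matrix $X=\hat B$ of rank at most $k$ that satisfies these inequalities. For $2m$-sparse $w$ we obtain

$$
\hat Bw=0\quad\Longrightarrow\quad\|Bw\|^2\le4\tau\|w\|^2 . \tag{9}
$$

Write the columns $\hat p_j$ of $\hat B$ in an orthonormal basis of their span. Choose $R$ of size $m$ to maximize $\det(\hat B_R\hat B_R^\top)$. We claim that every $j\notin R$ has a representation

$$
\hat p_j=\hat B_R\,\omega_j,\qquad\|\omega_j\|^2\le2k/m .
$$

This is trivial if $\hat B=0$. Otherwise let $\Sigma=\sum_{i\in R\cup\{j\}}\hat p_i\hat p_i^\top$ and $l_i=\hat p_i^\top\Sigma^{-1}\hat p_i$. The $m+1$ numbers $l_i$ sum to at most $k$, and deleting index $i$ multiplies $\det\Sigma$ by $1-l_i$. By the maximality of $R$, the smallest of them is $l_j$, so $l_j\le k/(m+1)$. The minimum-norm solution has $\|\omega_j\|^2=l_j/(1-l_j)\le2k/m$, as claimed.

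Let $J\subseteq[n]\setminus R$ have size $m$, and let $\Omega$ have columns $\omega_j$ for $j\in J$. Then $\|\Omega\|_F^2\le2k$. The matrix $E=B_J-B_R\Omega$ has rank at most $k$. By (9), $\|Ev\|^2\le4\tau(\|v\|^2+\|\Omega v\|^2)$ for all $v$. Summing over an orthonormal basis of the row space of $E$ gives $\|E\|_F^2\le12k\tau$.

Now run SCORE$(R)$ on the other six copies, and take $H$ from Lemma 2.2. Then (2) holds, and

$$
\|H^{1/2}B_J\|_F\le\|E\|_F+\|H^{1/2}B_R\|\,\|\Omega\|_F\le C\sqrt{k\lambda_m}.
$$

So fewer than $m$ indices outside $R$ have $\|H^{1/2}p_j\|^2>C^2k\lambda_m/m$. Together with $R$, there are at most $2m$ exceptions. ∎

#### A.1.6 Proof of Lemma 3.1

Let $\kappa=k-1$ and $D=d-1$. We give one construction for each term of $\Theta_{\rm stat}$, and use the one for the larger term. By Pinsker's inequality, it suffices to bound the KL divergence by $1/200$. We use the standard second-moment bound (see, e.g., [BMVVX18]): if $X'$ is an independent copy of a bounded random array $X$, then

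$$
\mathrm{KL}(X+G\,\|\,G)\le\ln\big(1+\chi^2(X+G\,\|\,G)\big)=\ln\mathbb E\,e^{\langle X,X'\rangle}. \tag{10}
$$

*The term $\sqrt k$.* This is a variant of the construction in [KSW26]. Let the $z_i$ be independent and uniform in $\{\pm\sqrt\theta\}^\kappa\times\{0\}^{D-\kappa}$, with $\theta=1/(20\sqrt\kappa)$. Then $\|z_i\|^2=\sqrt\kappa/20$. By (10), three vectors contribute at most $3\kappa\ln\cosh\theta\le3/800$ to the divergence.

*The term $\sqrt d\min\{1,k/\sqrt K\}$.* Let $M=2400\max\{K,\kappa^2\}$ and $\theta^2=D/(6C_1M)$. Let $U$ be a uniformly random $D\times\kappa$ matrix with orthonormal columns. Independently, let $\Xi$ be a uniform $\kappa\times M$ sign matrix conditioned on $\|\Xi\|^2\le C_1M$. The columns $z_1,\dots,z_M$ of $X=\sqrt\theta\,U\Xi$ are exchangeable, and

$$
\|z_i\|^2=\theta\kappa\ge c\sqrt d\,\min\{1,k/\sqrt K\}.
$$

We will use the first $3K$ columns. The whole matrix need not be close to pure noise. We show that its divergence from pure noise is $O(\kappa^2)$, and that each of the first $3K$ columns accounts for an $O(1/M)$ share.

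First, for every fixed matrix $F$,

$$
\mathbb E\,e^{\langle U,F\rangle}\le e^{3\|F\|_F^2/(2D)} . \tag{11}
$$

To see this, write a standard Gaussian $D\times\kappa$ matrix as $G_0=U\Sigma^{1/2}$, where $\Sigma=G_0^\top G_0$ is independent of $U$. By symmetry, $\mathbb E\,\Sigma^{1/2}=c_*I$ for some $c_*$. Hölder's inequality gives

$$
c_*\ge\frac{(\mathbb E\operatorname{tr}\Sigma)^{3/2}}{\kappa\,(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}}=\frac{D}{\sqrt{D+\kappa+1}}\ge\sqrt{D/3}.
$$

Since $U=\mathbb E[G_0\mid U]/c_*$, Jensen's inequality gives (11).

Put $a=3\theta^2/(2D)=1/(4C_1M)$, and write $X'=\sqrt\theta\,U'\Xi'$. Averaging over $U'$ with (11),

$$
\mathbb E\,e^{\langle X,X'\rangle}\le\mathbb E\exp\big(a\|\Xi\,\Xi'^\top\|_F^2\big).
$$

Remove the conditioning on $\Xi'$ at the cost of a factor $2$. Its rows become $\kappa$ independent uniform sign vectors. For such a row $\xi$, fixed $\Xi$, and $g\sim N(0,I_\kappa)$,

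$$
\mathbb E\,e^{a\|\Xi\xi\|^2}=\mathbb E\,e^{\sqrt{2a}\langle g,\Xi\xi\rangle}\le\mathbb E\,e^{a\|\Xi^\top g\|^2}=\det(I-2a\,\Xi\Xi^\top)^{-1/2}\le e^{2a\kappa M}\le e^{\kappa/2}.
$$

Here we used $2a\|\Xi\|^2\le1/2$. By (10), $\mathrm{KL}(X+G\,\|\,G)\le\ln2+\kappa^2/2\le2\kappa^2$.

Let $\iota_i$ be the expected divergence from $N(0,I)$ of the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. The chain rule gives $\sum_{i\le M}\iota_i\le2\kappa^2$. By exchangeability and the convexity of KL divergence, $\iota_i$ is nondecreasing in $i$. Thus $\iota_i\le4\kappa^2/M$ for all $i\le3K$, since $3K\le M/2$.

The divergence caused by replacing the last three of $Y_1,\dots,Y_{3K}$ is therefore

$$
\iota_{3K-2}+\iota_{3K-1}+\iota_{3K}\le12\kappa^2/M\le1/200 .
$$

By exchangeability, the same holds for any three. ∎

### A.2 Postponed Details

#### A.2.1 Comparison of Noise Thresholds

The table gives the largest tolerable $\sigma/r$ for bounded $k\ge2$ and $d\le n$, up to factors $n^{o(1)}$. Optimality in the last column is conditional on the hypothesis of Section 3.2.

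| Number of neighbors | Unlimited time, or noiseless query | Polynomial time, noisy query |
|---|---|---|
| $K\le\sqrt n$ | $\min\{1,K/d\}^{1/4}$ | $d^{-1/4}$ |
| $\sqrt n\le K\le\sqrt{nd}$ | $\min\{1,K/d\}^{1/4}$ | $K^{1/2}/(nd)^{1/4}$ |
| $\sqrt{nd}\le K\le n/4$ | $1$ | $1$ |

#### A.2.2 Reduction Details for Section 3.2

*The entrywise map* [MW15, BBH18]. Let $\varphi_\mu$ be the density of $N(\mu,1)$. Map the bit $1$ to a sample of $\varphi_\mu$. Map the bit $0$ to a sample of the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter is obtained by rejection sampling from $\varphi_0$, with acceptance probability at least $1/2$ per trial.

The negative part of $2\varphi_0-\varphi_\mu$ has mass at most

$$
\Pr_{x\sim N(\mu,1)}\big[\mu x-\mu^2/2>\ln2\big]\le(ND)^{-2}
$$

when $\mu=c/\sqrt\ell$ with $c$ small. A uniform bit is therefore mapped to within $O((ND)^{-2})$ of $N(0,1)$ in total variation. The error over all entries is $o(1)$.

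*Ordinary planted clique.* Suppose $d=\Theta(n)$ or $K^2\le d\le n$. Let $N=D$ be the largest power of two that is at most $\min\{n,d-1\}$. In Step 3, fill the unused coordinates with pure noise. In both cases $\sqrt N\min\{1,\sqrt N/K\}=\Theta(\Psi)$ and $K=o(N)$, so (6) and the collision bound still hold.

Given a graph on $2N$ vertices, take the block of its adjacency matrix between the first $N$ and the last $N$ vertices. Under $G(2N,1/2)$ this block is uniformly random. If a clique of size $3s$ is planted, the block has a planted all-ones submatrix, which is uniformly placed given its dimensions. With probability $1-o(1)$, both dimensions lie between $s$ and $2s$. Since $w=s$ here, Steps 1–4 apply without change.
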